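\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Sharp Patience Thresholds for Low-Temperature Q-Learning in Generic Stochastic Teams and Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Q-learning with exploration phases converges almost surely in stochastic teams, as shown by Arslan and Y\"uksel, who left open whether standard Q-learning does so as well. We show that it fails in almost every irreducible team once the decision makers are sufficiently patient, and we locate the threshold. The algorithm considered uses Boltzmann action selection at a constant temperature $\tau$ and a common, regularly decaying step size indexed by time. For every irreducible transition kernel and almost every common cost, we give explicit constants $K,\Delta>0$ such that, for small $\tau$ and a discount factor $\beta$ near one, the critical value of $1-\beta$ is $(K+o(1))\tau^{-2}e^{-\Delta/\tau}$. Below this value, the Q-factors and the action probabilities almost surely fail to converge, from every initial condition. Above it, they converge with positive probability. For almost every irreducible general-sum game, we also find the critical exponent of each deterministic equilibrium. With three or more decision makers, sufficient patience excludes every such equilibrium as an approximate limit. With two, the outcome is decided by the signs of the costs that their mistakes impose on each other.
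\end{abstract}

\section{Introduction}

The subject of this paper is the extent to which the convergence theory of decentralized Q-learning carries over to the unmodified algorithm of Watkins \cite{WD}. Arslan and Y\"uksel \cite{AY} proved that decision makers (DMs) who see only the state and their own decisions and costs can reach a deterministic equilibrium of a weakly acyclic stochastic game, and hence of a team. Their result holds for every discount factor. Their algorithm freezes the policies during long exploration phases, experiments uniformly, and indexes the step sizes by visit counts. In \cite[\S III-A]{AY}, they also describe standard Q-learning with Boltzmann action selection, and raise the possibility that it already converges in teams. This would be the most direct improvement of their theorem. In cooperative matrix games, the study of such independent learners goes back at least to \cite{CB}.

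Subsequent positive results concern modified algorithms. The scheme of \cite{AY} has been given finite-sample bounds \cite{Gao}, adapted to find team optima \cite{YAY1}, and freed from the synchronization of its phases \cite{YAY2}. Actor-critic dynamics for identical-interest stochastic games are analyzed in \cite{DAS}. In repeated games, convergence is known for two-DM zero-sum and partnership games \cite{LC} and for potential games \cite{CGM}, for schemes that divide by the probability of the decision just taken. This frequency adjustment changes the mean dynamics \cite{KT}, and the standard recursion in \cite{AY} does not contain it.

Without the adjustment, the Q-factors of rarely used decisions lag behind the others. This is known to produce cycles in the prisoner's dilemma under $\epsilon$-greedy exploration \cite{WLB,BM}, and Banchio and Mantegazza \cite{BM} identify the unequal update rates as the cause. The closest work to ours is that of Goll, Heitzig and Barfuss \cite{GHB}. They study the expected update of Boltzmann Q-learning in a single-state prisoner's dilemma, and find by a numerical stability analysis that its fixed point gives way to oscillations as the discount factor grows. The observation that patience can destabilize Boltzmann Q-learning is theirs.

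We prove that this instability requires neither conflicting interests nor a specially chosen game. At small constant temperatures and with time-indexed step sizes, it occurs in almost every irreducible team, with any number of states and at least two DMs. It affects all rest points, so that the stochastic recursion itself almost surely does not converge. We determine the critical value of $1-\beta$ up to a factor $1+o(1)$. We then classify, on the exponential scale, the deterministic equilibria that remain possible limits in almost every irreducible general-sum game.

We describe the model in \S\ref{se:model} and state the result for teams in \S\ref{se:teams}. General-sum games are treated in \S\ref{se:games}. An example follows in \S\ref{se:ex}, and \S\ref{se:end} lists what remains open. All proofs are in the appendices.

\section{Stochastic Dynamic Games}\label{se:model}

\subsection{Discounted Games and Teams}

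A game consists of
\begin{itemize}
\item $N\ge2$ DMs and a set $\mathbb X$ of $n\ge1$ states,
\item for each DM$^i$, a finite set $\mathbb U^i$ of at least two decisions and a cost $c^i(x,u)$, where $u=(u^1,\dots,u^N)$,
\item a transition kernel $P[x'|x,u]$ and a common discount factor $\beta\in(0,1)$.
\end{itemize}
It is a \emph{team} if $c^1=\dots=c^N=c$. Throughout,
$$\eta:=1-\beta .$$

Let $\Sigma$ be the set of stationary joint policies $\sigma=(\sigma^i(a|x))$, under which the DMs randomize independently, and let $\Pi\subset\Sigma$ be the set of deterministic ones. The transition matrix under $\sigma$ is $P_\sigma$. For a function $f(x,u)$, we write $f(x,a,\sigma^{-i})$ for its mean when $u^i=a$ and the other DMs follow $\sigma$. Similarly, $f(x,a,b,\sigma^{-ij})$ is its mean when $u^i=a$ and $u^j=b$. The maximum norm is denoted by $|\cdot|$.

\begin{assumption}\label{as:irr}
$P_\pi$ is irreducible for every $\pi\in\Pi$.
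\end{assumption}

We call such games irreducible. Every $P_\sigma$ is then irreducible, and its invariant distribution $\mu_\sigma$ is smooth in $\sigma$ and bounded away from zero. The reachability assumption of \cite{AY} follows, so the convergence theorem of \cite{AY} applies to every team considered here.

\subsection{Equilibria of Patient Decision Makers}

Since $\beta$ will be close to one, our constants are defined through the average-cost game. For $\sigma\in\Sigma$, put
$$A^i_\sigma(x,u):=c^i(x,u)-g^i+\sum_{x'}P[x'|x,u]v^i(x')-v^i(x),$$
where the scalar $g^i$ and the function $v^i$ are chosen so that $A^i_\sigma(x,\cdot)$ has mean zero under $\sigma$ at every $x$. This is Poisson's equation, and it determines $A^i_\sigma$ uniquely. In a team we drop the index $i$. We call $\sigma$ an \emph{equilibrium} if
$$A^i_\sigma(x,a,\sigma^{-i})\ge0\qquad\text{for all } i,x,a.$$
Equality then holds whenever $\sigma^i(a|x)>0$. The set of deterministic equilibria is $\Pi_{\rm eq}$. In a team it is nonempty, because it contains any policy attaining the minimum in the average-cost optimality equation of the centralized problem \cite{Put}.

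A \emph{deviation} from $\pi\in\Pi$ is a triple $e=(j,x,b)$ with $b\in\mathbb U^j\setminus\{\pi^j(x)\}$. Its \emph{owner} is DM$^j$. Its effect on DM$^i$ and its \emph{gap} are
$$E^i_e:=A^i_\pi(x,b,\pi^{-j}),\qquad \Delta_e:=E^j_e ,$$
where $b$ occupies the $j$-th position. In a team, $E^i_e=\Delta_e$ for all $i$.

\begin{definition}\label{df:reg}
A team is \emph{regular} if each of its equilibria $\sigma$ has the following properties.
\begin{enumerate}
\item[(a)] Every $\sigma^i(\cdot|x)$ has a unique most likely decision.
\item[(b)] If $\sigma\in\Pi$, its gaps are positive and pairwise distinct.
\item[(c)] If $\sigma\notin\Pi$, then $\sigma^i(a|x)\sigma^j(b|x)A_\sigma(x,a,b,\sigma^{-ij})\ne0$ for some $i\ne j$ and some $x,a,b$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lm:gen}
For every kernel satisfying Assumption~\ref{as:irr}, the team is regular for Lebesgue-almost every cost $c$.
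\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:gen}.
\end{IEEEproof}

\section{Standard Q-Learning in Stochastic Teams}\label{se:teams}

\subsection{The Learning Dynamics}

Fix a temperature $\tau>0$. Q-factors $Q=(Q^i(x,a))$ define the joint policy $\sigma[Q]$ by
$$\sigma[Q]^i(a|x):=\frac{e^{-Q^i(x,a)/\tau}}{\sum_b e^{-Q^i(x,b)/\tau}} .$$
At time $t$, the DMs draw their decisions independently from $\sigma_t:=\sigma[Q_t]$. Each DM$^i$ then changes one entry of its table:
\begin{equation}\label{eq:ql}
Q^i_{t+1}(x_t,u^i_t)=Q^i_t(x_t,u^i_t)+\alpha_t\Big[c^i(x_t,u_t)+\beta\min_aQ^i_t(x_{t+1},a)-Q^i_t(x_t,u^i_t)\Big].
\end{equation}
This is the standard algorithm of \cite[\S III-A]{AY}, with the same step size for all DMs. The initial condition $(x_0,Q_0)$ is arbitrary and fixed.

\begin{assumption}\label{as:step}
The step sizes $\alpha_t\in(0,1]$ are deterministic, $\sum_t\alpha_t=\infty$, $\sum_t\alpha_t^2<\infty$, and $\alpha_{t+1}-\alpha_t=O(\alpha_t^2)$.
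\end{assumption}

For example, one may take $\alpha_t=(t+1)^{-r}$ with $r\in(1/2,1]$.

\subsection{The Critical Discount Factor}

Let $\pi\in\Pi_{\rm eq}$ in a regular team, and list its deviations by increasing gap. Let $e_1$ be the first, and let $e_2$ be the first whose owner differs from that of $e_1$. Denote the gap and the state of $e_2$ by $\Delta_\pi$ and $x_\pi$. Let $S_\pi$ be the sum of the gaps that precede $e_2$. Define
\begin{equation}\label{eq:eta}
\eta_\pi(\tau):=\frac{\mu_\pi(x_\pi)\,S_\pi\,\Delta_\pi}{2n\,\tau^2}\;e^{-\Delta_\pi/\tau},
\qquad
\eta_{\rm c}(\tau):=\min_{\pi\in\Pi_{\rm eq}}\eta_\pi(\tau).
\end{equation}

\begin{theorem}\label{th:team}
Let the DMs of a regular team use (\ref{eq:ql}) under Assumptions~\ref{as:irr} and~\ref{as:step}. For every $\epsilon\in(0,1)$ there are $\tau_0>0$ and $\beta_0<1$, depending only on $P$, $c$ and $\epsilon$, such that the following hold for all $\tau\in(0,\tau_0]$, all $\beta\in[\beta_0,1)$ and all initial conditions.
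\begin{enumerate}
\item[(i)] If $\pi\in\Pi_{\rm eq}$ and $1-\beta\ge(1+\epsilon)\eta_\pi(\tau)$, then, with positive probability, $Q_t$ converges and $|\lim_t\sigma_t-\pi|<\epsilon$.
\item[(ii)] Almost surely, if $\sigma_t$ converges, then $|\lim_t\sigma_t-\pi|<\epsilon$ for some $\pi\in\Pi_{\rm eq}$ with $1-\beta>(1-\epsilon)\eta_\pi(\tau)$.
\item[(iii)] If $1-\beta\le(1-\epsilon)\eta_{\rm c}(\tau)$, then there is a nonrandom $\gamma>0$ such that
$$P\Big[\limsup_{t,t'\to\infty}|\sigma_t-\sigma_{t'}|\ge\gamma\Big]=1 .$$
In particular, almost surely neither $\sigma_t$ nor $Q_t$ converges.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:team}.
\end{IEEEproof}

Thus, as $\beta\to1$, standard Q-learning fails at all temperatures in the range
$$(1+o(1))\,\frac{\max_{\pi\in\Pi_{\rm eq}}\Delta_\pi}{\log(1/(1-\beta))}\;\le\;\tau\;\le\;\tau_0 ,$$
and converges with positive probability at all temperatures below a value with the same asymptotics as the left endpoint.

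Here is an informal account of the mechanism. Suppose that one DM experiments slightly less than it would at rest. Its partner's costs fall, and the partner's frequently updated Q-factors drift down at some speed $v$. The Q-factor of a deviation $e$ that the partner tries with frequency $d_e$ trails by about $v/d_e$. Boltzmann selection therefore lowers the frequency of $e$ by about $d_e\cdot(v/d_e)/\tau=v/\tau$, however small $d_e$ is. This lowers the costs of the first DM and closes a positive feedback loop with gain of order $\tau^{-2}$. Discounting ends the drift after a time of order $1/\eta$, so the loop takes effect only if the DMs are patient enough.

\begin{remark}
Convergence here refers to the Q-factors and the probabilities with which decisions are actually taken. We make no claim about the greedy decisions $\arg\min_aQ^i_t(x,a)$. The amplitude $\gamma$ may depend on $\tau$, $\beta$ and $Q_0$, and we do not estimate it.
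\end{remark}

\section{Generalization to Games}\label{se:games}

When the costs differ, a mistake of one DM may help another. Fix $\pi\in\Pi_{\rm eq}$. For $\ell>0$, let $I(\ell)$ be the set of DMs that own a deviation with gap at most $\ell$. Let $\Gamma(\ell)$ be the matrix indexed by $I(\ell)$ with zero diagonal and
$$\Gamma_{ij}(\ell):=\sum_{e\text{ owned by }j,\ \Delta_e\le\ell}E^i_e\qquad(i\ne j).$$

\begin{definition}
The equilibrium $\pi$ is \emph{nondegenerate} if its gaps are positive and pairwise distinct, and $\tr\big(\Gamma(\ell)^3\big)\ne0$ whenever $|I(\ell)|\ge3$. Its \emph{critical exponent} is
$$\theta_\pi:=\min\big\{\ell:\ |I(\ell)|\ge3,\ \text{ or }\ I(\ell)=\{i,j\}\text{ and }\Gamma_{ij}(\ell)\Gamma_{ji}(\ell)>0\big\},$$
where $\min\emptyset=\infty$.
\end{definition}

For every irreducible kernel and almost every $(c^1,\dots,c^N)$, all deterministic equilibria are nondegenerate; see Appendix~\ref{ap:gen}.

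\begin{theorem}\label{th:game}
Let the DMs use (\ref{eq:ql}) under Assumptions~\ref{as:irr} and~\ref{as:step}. Every nondegenerate $\pi\in\Pi_{\rm eq}$ has a neighborhood $\mathcal N\subset\Sigma$ with the following property. Take any sequence of pairs $(\tau,\beta)\to(0,1)$ such that
$$\tau\log\frac1{1-\beta}\to\theta\in[0,\infty],$$
where $\theta$ is not a gap of $\pi$. For all but finitely many pairs, and for all initial conditions, the probability that $\sigma_t$ converges to a point of $\mathcal N$ is zero if $\theta>\theta_\pi$, and positive otherwise.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:game}.
\end{IEEEproof}

If $N\ge3$, then $\theta_\pi$ is always finite. Hence, in almost every irreducible game with three or more DMs, sufficiently patient learners at a low temperature cannot converge to a point near any deterministic equilibrium.

If $N=2$, an equilibrium survives arbitrary patience exactly when $\Gamma_{12}(\ell)\Gamma_{21}(\ell)\le0$ at every level at which both DMs are present. In a team both factors are positive, and in a zero-sum game both are negative. In these two cases, $\theta_\pi$ is therefore the larger of the two DMs' smallest gaps.

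\section{An Example: The Optimum Is Lost First}\label{se:ex}

Consider the single-state team in which DM$^1$ chooses a row and DM$^2$ a column of
$$c=\begin{pmatrix}0&1&10\\2&3&11\\12&13&4\end{pmatrix}.$$
Decision $2$ is strictly dominated by decision $1$ for both DMs. The equilibria are the optimum $(1,1)$, the inferior pair $(3,3)$, and the mixed pair $\big((4/9,0,5/9),(1/3,0,2/3)\big)$. At $(1,1)$, the gaps of the two DMs are $\{2,12\}$ and $\{1,10\}$. At $(3,3)$, they are $\{6,7\}$ and $\{8,9\}$. The team is regular, and
$$\eta_{(1,1)}(\tau)=\tau^{-2}e^{-2/\tau},\qquad \eta_{(3,3)}(\tau)=52\,\tau^{-2}e^{-8/\tau}.$$
Let $1-\beta=e^{-\theta/\tau}$ with $\tau$ small. By Theorem~\ref{th:team}, both deterministic equilibria are approximate limits with positive probability if $0<\theta<2$. If $2<\theta<8$, almost every convergent run ends near the inferior equilibrium. If $\theta>8$, almost no run converges.

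\section{Concluding Remarks}\label{se:end}

The guarantee of \cite{AY}, which holds for every discount factor, does not extend to the standard recursion (\ref{eq:ql}), even for generic teams. Within the low-temperature range, convergence requires a temperature of order at most $1/\log(1/(1-\beta))$, with the constant given above.

We do not know when the probability of convergence on the stable side equals one, or how large the oscillations are on the unstable side. Our proofs also do not cover step sizes indexed by visit counts or decreasing temperatures. They show that some modification of (\ref{eq:ql}) is needed, and leave open whether exploration phases themselves can be avoided.

\appendices

\section{Rest Points and the Stochastic Recursion}\label{ap:sa}

In this appendix $\tau$ and $\beta$ are fixed, and constants may depend on them and on $Q_0$. Write (\ref{eq:ql}) as $Q_{t+1}=Q_t+\alpha_tH(Q_t,\omega_t)$ with $\omega_t=(x_t,u_t,x_{t+1})$. Let $\mathcal F_t$ be the history up to $x_t$. By induction, $Q_t$ stays in the box $|Q|\le\max\{|Q_0|,\max_i|c^i|/\eta\}$. All action probabilities are therefore bounded below.

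Let $\mathbb E_\sigma$ denote expectation over $\omega=(x,u,x')$ under the stationary law of $\sigma$. The mean field $h(Q):=\mathbb E_{\sigma[Q]}H(Q,\omega)$ is
\begin{equation}\label{eq:h}
h(Q)=D_{\sigma[Q]}\big(F_{\sigma[Q]}(Q)-Q\big).
\end{equation}
Here $D_\sigma$ is diagonal with entries $\mu_\sigma(x)\sigma^i(a|x)$, and the $i$-th component of $F_\sigma$ is the Bellman operator of DM$^i$ against $\sigma^{-i}$. The map $F_\sigma$ is a $\beta$-contraction. The field $h$ is locally Lipschitz with linear growth, so it generates a flow. Invariance below means invariance in both time directions.

A \emph{rest point} is a zero of $h$. It is \emph{smooth} if every $Q^i(x,\cdot)$ has a unique minimizer. In that case $h$ is $C^\infty$ nearby, and we denote its Jacobian at the rest point by $J$. A smooth rest point is \emph{stable} if all eigenvalues of $J$ have negative real part, and \emph{unstable} if one has positive real part.

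\begin{lemma}\label{lm:sa}
The set $L$ of limit points of $Q_t$ is almost surely compact and invariant. Moreover:
\begin{enumerate}
\item[(a)] A nonempty compact invariant set on which $\sigma[\cdot]$ is constant consists of one rest point.
\item[(b)] If $Q^*$ is a stable rest point, then $P[Q_t\to Q^*]>0$.
\item[(c)] An unstable rest point $Q^*$ has an open neighborhood $U$ with $P[L\subset U]=0$.
\end{enumerate}
\end{lemma}

The treatment of the Markov noise is classical \cite{BMP}. Part (c) follows the method of \cite{Pem,BD,Tar}. We give the details because the noise in (\ref{eq:ql}) can be degenerate, and we must show that it nevertheless excites the unstable subspace.

\begin{IEEEproof}
Let $\phi(Q,\cdot)$ be the solution of Poisson's equation, with mean zero under $\mu_{\sigma[Q]}$, for which
$$\xi(Q,\omega):=H(Q,\omega)-h(Q)+\phi(Q,x')-\phi(Q,x)$$
has conditional mean zero given $x$ under $\sigma[Q]$. It is locally Lipschitz in $Q$. Put $Z_t:=Q_t+\alpha_t\phi(Q_t,x_t)$ and $\xi_t:=\xi(Q_t,\omega_t)$. Assumption~\ref{as:step} gives
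\begin{equation}\label{eq:Z}
Z_{t+1}=Z_t+\alpha_t\big(h(Z_t)+\xi_t\big)+O(\alpha_t^2).
\end{equation}
For a bounded recursion of this form, with bounded martingale differences $\xi_t$, $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$, the limit set is almost surely compact and invariant \cite[\S4 and Theorem~5.7]{Ben}. The sequences $Z_t$ and $Q_t$ have the same limit set. Below, $s_m:=\sum_{t\ge m}\alpha_t^2$.

(a) Let $\sigma$ be the constant policy, and let $\bar Q$ be the fixed point of $F_\sigma$. Choose a point of the set that maximizes $|Q-\bar Q|$, and a coordinate attaining this norm. If the maximum were positive, (\ref{eq:h}) and the contraction property would make the absolute value of that coordinate of $Q-\bar Q$ strictly decreasing along the flow. It would then have been larger slightly earlier, a contradiction.

(b) Choose a Euclidean norm $\|\cdot\|$ and a closed ball around $Q^*$ on which $\langle Q-Q^*,h(Q)\rangle<0$ for $Q\neq Q^*$. For a suitable $C$, the process $\|Z_t-Q^*\|^2+Cs_t$, stopped on leaving the ball, is a nonnegative supermartingale. So, if $m$ is large and $Q_m$ is close to $Q^*$, then $Z_t$ stays in the ball for all $t\ge m$ with conditional probability at least $1/2$. It then converges to $Q^*$, since $\{Q^*\}$ is the only nonempty compact invariant subset of the ball.

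It remains to reach such a $Q_m$. If the decisions were drawn from the fixed policy $\sigma[Q^*]$, then (\ref{eq:ql}) would converge to $Q^*$ almost surely, by (\ref{eq:Z}) and the argument for (a). Hence there are arbitrarily long feasible histories that end arbitrarily close to $Q^*$. Each has positive probability under the actual algorithm.

(c) \emph{Step 1: excitation.} Let $\Theta$ be the spectral projection of $J$ onto its unstable subspace. We claim that $\Theta\xi(Q^*,\omega^\circ)\ne0$ for some transition $\omega^\circ=(x^\circ,u,x')$ with $P[x'|x^\circ,u]>0$. Otherwise $\Theta H(Q^*,\omega)=\Theta\phi(Q^*,x)-\Theta\phi(Q^*,x')$ for all feasible $\omega$, and this has mean zero under \emph{every} $\mathbb E_\sigma$. Thus
$$\Theta h(Q)=\Theta\,\mathbb E_{\sigma[Q]}\big[H(Q,\omega)-H(Q^*,\omega)\big].$$
Differentiation at $Q^*$ gives $J\Theta=\Theta J=\Theta J_0$, where $J_0$ is the Jacobian with the policy frozen. We have $J_0=D_{\sigma[Q^*]}(\beta T-I)$ for a stochastic matrix $T$, so $e^{tJ_0}\to0$ by Gershgorin's theorem. But $\Theta e^{tJ_0}=e^{tJ}\Theta$ is unbounded. This proves the claim.

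\emph{Step 2: an unstable coordinate.} By the center-stable manifold theorem \cite{Kel}, there is a locally invariant $C^2$ manifold through $Q^*$ tangent to $\ker\Theta$. Write it as $\{\Phi=0\}$, where
$$\Phi(Q)=\Theta(Q-Q^*)-\psi\big((I-\Theta)(Q-Q^*)\big),\qquad\psi(0)=0,\quad \psi'(0)=0 .$$
The $C^1$ function $\Phi'h$ vanishes where $\Phi$ does. It is therefore a continuous matrix times $\Phi$, and at $Q^*$ this matrix is the unstable part of $J$. For a suitable Euclidean norm and a small open ball $U$ around $Q^*$, it follows that
\begin{equation}\label{eq:rep}
\langle\Phi,\Phi'h\rangle\ge\epsilon_0\|\Phi\|^2\quad\text{on }U,
\end{equation}
with $\epsilon_0>0$. In particular, $\Phi$ vanishes on every compact invariant subset of $U$. Put $Y_t:=\Phi(Z_t)$. It suffices to show that each event
$$\Omega_k:=\{Z_t\in U\text{ for all }t\ge k,\text{ and }Y_t\to0\}$$
is null.

Let $\xi'_t:=\Phi'(Z_t)\xi_t$. While $Z_t\in U$ and $t$ is large,
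$$Y_{t+1}=Y_t+\alpha_t\Phi'(Z_t)h(Z_t)+\alpha_t\xi'_t+O(\alpha_t^2).$$
By Step 1, after shrinking $U$ we have $E[\|\xi'_t\|^2|\mathcal F_t]\ge\epsilon_1 1_{\{x_t=x^\circ\}}$ for some $\epsilon_1>0$. From (\ref{eq:rep}) and the inequality $2\epsilon_0\alpha y^2-C\alpha^2y\ge-C'\alpha^3$, we obtain
\begin{align}
E[\|Y_{t+1}\|^2|\mathcal F_t]&\ge\|Y_t\|^2+\epsilon_1\alpha_t^21_{\{x_t=x^\circ\}}-C\alpha_t^3,\label{eq:sq}\\
\|Y_{t+1}\|&\ge\|Y_t\|+\alpha_t\langle Y_t/\|Y_t\|,\xi'_t\rangle-C\alpha_t^2,\label{eq:lin}
\end{align}
where $Y_t/\|Y_t\|$ is read as $0$ if $Y_t=0$.

\emph{Step 3: escape.} Since $\alpha_{t+1}/\alpha_t\to1$, we have $\sup_{t\ge m}\alpha_t^2=o(s_m)$. Every block of $n$ consecutive times contains a visit to $x^\circ$ with conditional probability bounded below. Hence, for some $\epsilon_2>0$ and all large $m$,
$$E\Big[\sum_{t\ge m}\alpha_t^21_{\{x_t=x^\circ\}}\,\Big|\,\mathcal F_m\Big]\ge2\epsilon_2s_m .$$
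Let $a_m^2:=\epsilon_1\epsilon_2s_m/2$, and let $t^*$ be the first $t\ge m$ with $Z_t\notin U$ or $\|Y_t\|\ge a_m$. On $\{t^*>m\}$, the stopped process satisfies $\|Y_{t\wedge t^*}\|\le(1+o(1))a_m$. By (\ref{eq:sq}), the terms with $t<t^*$ then contribute at most $\epsilon_2s_m$ to the last expectation. The other terms contribute at most $s_mP[t^*<\infty|\mathcal F_m]$. Therefore $P[t^*<\infty|\mathcal F_m]\ge\epsilon_2$.

From time $t^*$ until $Z_t$ leaves $U$, the noise terms in (\ref{eq:lin}) sum to a martingale with variance at most $Cs_m$. A mean-zero martingale with variance at most $v$ stays above $-a$ with probability at least $a^2/(a^2+v)$ \cite{Mar}. Take $a=a_m/2$. With conditional probability bounded below, either $Z_t$ leaves $U$, or $\|Y_t\|\ge a_m/2-Cs_m>0$ for all $t\geq t^*$. So $P[\Omega_k|\mathcal F_m]$ is bounded away from one for all large $m$. L\'evy's zero-one law gives $P[\Omega_k]=0$.
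\end{IEEEproof}

\begin{lemma}\label{lm:cover}
If $\mathcal R$ is a compact set of unstable rest points, then $P[\sigma_t\text{ converges to a point of }\sigma[\mathcal R]]=0$. If all rest points are unstable, then the conclusion of Theorem~\ref{th:team}(iii) holds.
\end{lemma}
\begin{IEEEproof}
A rest point $Q$ is determined by its policy, being the fixed point of $F_{\sigma[Q]}$. On the event in question, Lemma~\ref{lm:sa}(a) thus shows that $L$ is almost surely a single point of $\mathcal R$. Covering $\mathcal R$ by finitely many neighborhoods from Lemma~\ref{lm:sa}(c) proves the first claim.

For the second, cover the compact set of all rest points in this way. There is $\gamma>0$ such that every compact invariant subset of the box whose image under $\sigma[\cdot]$ has diameter less than $\gamma$ lies in one of the covering neighborhoods. Indeed, a sequence of counterexamples with $\gamma\to0$ would have a Hausdorff limit point that is invariant and has constant policy. This limit would be a single rest point, which is impossible since the neighborhoods are open. Hence $\sigma[L]$ almost surely has diameter at least $\gamma$.
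\end{IEEEproof}

\section{Linearization near a Deterministic Equilibrium}\label{ap:lin}

From now on, $\tau$ and $\eta$ are small. Constants, including those in $O(\cdot)$, do not depend on $\tau$, $\eta$ or the complex variable $s$.

\begin{lemma}\label{lm:res}
Let $\Lambda$ be diagonal with entries in a fixed interval $[1,C_0]$. Uniformly over $\sigma\in\Sigma$, $\eta\in(0,1)$ and $\re s\ge0$,
$$(s\Lambda+I-\beta P_\sigma)^{-1}=\frac{\one\mu_\sigma^{\top}}{\eta+s\,\mu_\sigma^{\top}\Lambda\one}+O(1).$$
\end{lemma}
\begin{IEEEproof}
Drop the index $\sigma$. Let $(s\Lambda+I-\beta P)y=r$, and write $y=\bar y\one+\tilde y$ with $\mu^\top\tilde y=0$. Put $\vartheta:=|s|+\eta$. The matrix $I-P$ is invertible on $\mu^\perp$, uniformly by compactness of $\Sigma$. Since $(I-P)\tilde y=r-s\Lambda y-\eta Py$,
$$|\tilde y|\le C(|r|+\vartheta|y|),\qquad(\eta+s\mu^\top\Lambda\one)\,\bar y=\mu^\top r-s\mu^\top\Lambda\tilde y .$$
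The coefficient of $\bar y$ has modulus at least $\vartheta/2$. Thus $\vartheta|y|\le C(1+\vartheta)|r|+C\vartheta^2|y|$, which gives $\vartheta|y|\le C|r|$ for $\vartheta$ below some $\vartheta_0>0$. For $\vartheta\ge\vartheta_0$, the same bound follows from $(\sqrt{1+|s|^2}-\beta)|y|\le|r|$, which is obtained at a coordinate of maximal modulus. So the matrix is invertible and $|\tilde y|\le C|r|$. The formula for $\bar y$ completes the proof.
\end{IEEEproof}

Given Q-factors, put $V^i(x):=\min_aQ^i(x,a)$ and
$$B^i(x,u):=c^i(x,u)+\beta\sum_{x'}P[x'|x,u]V^i(x')-V^i(x).$$
At a rest point with policy $\sigma$, the function $V^i$ is the optimal discounted cost against $\sigma^{-i}$, and
\begin{equation}\label{eq:rest}
Q^i(x,a)-V^i(x)=B^i(x,a,\sigma^{-i}).
\end{equation}
Suppose that the rest point is smooth, with minimizers $a^i_*(x)$. The derivative of $D_\sigma$ in (\ref{eq:h}) multiplies zero, so
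\begin{align}
(Jq)^i(x,a)=\mu_\sigma(x)\sigma^i(a|x)\Big[&-q^i(x,a)+\beta\sum_{x'}P[x'|x,a,\sigma^{-i}]\,q^i(x',a^i_*(x'))\nonumber\\
&-\frac1\tau\sum_{j\ne i}\sum_b\sigma^j(b|x)W^{ij}(x,a,b)\,q^j(x,b)\Big],\label{eq:J}
\end{align}
where $W^{ij}(x,a,b):=B^i(x,a,b,\sigma^{-ij})-B^i(x,a,\sigma^{-i})$. Note that $\sum_b\sigma^j(b|x)W^{ij}(x,a,b)=0$.

For the rest of this appendix, fix $\pi\in\Pi_{\rm eq}$ with positive gaps. For a policy $\sigma$ and a deviation $e=(i,x,a)$, let
$$\varrho:=\eta+|\sigma-\pi|,\qquad d_e:=\mu_\sigma(x)\sigma^i(a|x).$$

\begin{lemma}\label{lm:near}
There is a closed neighborhood $\mathcal N$ of $\pi$ such that, for all small $\tau$ and $\eta$, some rest point has its policy in $\mathcal N$. Every such rest point is smooth with $a^i_*=\pi^i$, and satisfies
$$|\sigma-\pi|\le e^{-1/(C\tau)},\qquad B^i=A^i_\pi+O(\varrho),\qquad d_e=\mu_\pi(x)\,e^{-(\Delta_e+O(\varrho))/\tau}.$$
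\end{lemma}
\begin{IEEEproof}
For any $\sigma\in\Sigma$, let $\tilde V^i$ be the discounted cost of $(\pi^i,\sigma^{-i})$ to DM$^i$. Let $(g^i,v^i)$ solve Poisson's equation for $\pi$. Then $y:=\tilde V^i-v^i-(g^i/\eta)\one$ satisfies $(I-\beta P_{(\pi^i,\sigma^{-i})})y=O(\varrho)$. Lemma~\ref{lm:res} with $s=0$ gives $y=O(\varrho/\eta)\one+O(\varrho)$. So the function $B^i$ formed with $\tilde V^i$ equals $A^i_\pi+O(\varrho)$.

Choose $\mathcal N$ compact, convex and small. For $\sigma\in\mathcal N$ and small $\eta$, using a deviation $e$ for one step then costs its owner $\Delta_e+O(\varrho)\ge\Delta_e/2$. Hence $\pi^i$ is the unique optimal reply to $\sigma^{-i}$, and $\tilde V^i$ is the optimal cost. The continuous map that sends $\sigma$ to the Boltzmann policy of the fixed point of $F_\sigma$ therefore takes $\mathcal N$ into the $e^{-1/(C\tau)}$-neighborhood of $\pi$. Its fixed points are exactly the policies of rest points, and Brouwer's theorem provides one. The formula for $d_e$ follows from (\ref{eq:rest}) and the definition of $\sigma[Q]$.
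\end{IEEEproof}

Let $G$ be the matrix indexed by deviations with $G_{ee'}:=E^i_{e'}$ if DM$^i$ owns $e$ but not $e'$, and $G_{ee'}:=0$ if $e$ and $e'$ have the same owner. Define
$$\lambda(s):=\frac{s}{\tau(\eta+ns)},\qquad w_e(s):=\frac{d_e}{s+d_e}.$$
For $\re s\ge0$, we have $|\lambda|\le1/(n\tau)$, $|w_e|\le1$ and $|sw_e|\le d_e$. The following reduction underlies both theorems.

\begin{lemma}\label{lm:M}
For each rest point in Lemma~\ref{lm:near}, there is a matrix $M(s)$, indexed by deviations, holomorphic on $\re s\ge0$ and real for real $s$, with the following properties. A number $s$ with $\re s\ge0$ is an eigenvalue of $J$ if and only if
$$\chi(s):=\det(I-M(s))=0 .$$
If $e$ and $e'$ have the same owner, then $M_{ee'}=0$. Otherwise,
\begin{equation}\label{eq:M}
M_{ee'}(s)=\lambda(s)\,w_e(s)\big(G_{ee'}+O(\varrho)\big)+O(d_e/\tau).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Use the coordinates $y^i(x):=q^i(x,\pi^i(x))$ and $f_e:=d_e\big(q^i(x,a)-y^i(x)\big)$ for $e=(i,x,a)$. Since $W^{ij}$ has mean zero in $b$, the double sum in (\ref{eq:J}) equals
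$$r^i(x,a):=\frac1{\mu_\sigma(x)}\sum_{e'=(j,x,b),\ j\ne i}W^{ij}(x,a,b)\,f_{e'} .$$
By Lemma~\ref{lm:near}, $W^{ij}=O(1)$ and $W^{ij}(x,\pi^i(x),b)=E^i_{e'}+O(\varrho)$.

The rows $(i,x,\pi^i(x))$ of $Jq=sq$ read
$$(s\Lambda+I-\beta P_{(\pi^i,\sigma^{-i})})\,y^i=-\tau^{-1}r^i(\cdot,\pi^i(\cdot)),\qquad\Lambda_{xx}:=\frac1{\mu_\sigma(x)\sigma^i(\pi^i(x)|x)} .$$
The invariant distribution $\nu$ of $(\pi^i,\sigma^{-i})$ satisfies $\nu(x)/\mu_\sigma(x)=1+O(\varrho)$, so $\nu^\top\Lambda\one=n+O(\varrho)$. By Lemma~\ref{lm:res}, these rows determine $y^i$ as a linear function of the $f_{e'}$ not owned by DM$^i$:
\begin{equation}\label{eq:y}
y^i=-\frac{\one}{\tau(\eta+ns)}\sum_{e'}\big(E^i_{e'}+O(\varrho)\big)f_{e'}+O(|f|/\tau).
\end{equation}
The row of the deviation $e=(i,x,a)$ reads
$$f_e=w_e(s)\Big\{-s\,y^i(x)+d_e\Big[\beta\sum_{x'}P[x'|x,a,\sigma^{-i}]y^i(x')-y^i(x)-\tau^{-1}r^i(x,a)\Big]\Big\}.$$
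The square bracket is $O(|f|/\tau)$, because the constant vector in (\ref{eq:y}) enters it multiplied by $-\eta$. Substituting for $y^i$ gives $f=M(s)f$. The bounds $|w_e|\le1$ and $|sw_e|\le d_e$ give (\ref{eq:M}). Finally, $f=0$ forces $y=0$, so eigenvectors correspond exactly to nonzero solutions $f$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lm:gen}}\label{ap:gen}

Fix $\pi\in\Pi$. For $u\ne\pi(x)$, the number $A^i_\pi(x,u)$ equals $c^i(x,u)$ plus a linear function of the costs $c^i(\cdot,\pi(\cdot))$. Hence, in a team, the gaps of $\pi$ are linearly independent functionals of $c$. Outside finitely many hyperplanes, the gaps of every $\pi\in\Pi$ are thus nonzero and distinct. This gives (b).

In a general game, the numbers $E^i_e$ are linearly independent functionals of $(c^1,\dots,c^N)$ for the same reason. For each fixed set of deviations with at least three owners, the trace of the cube of the associated matrix $\Gamma$ is a nonzero polynomial in them. This proves the genericity claim in \S\ref{se:games}.

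Return to teams. Fix the supports of all $\sigma^i(\cdot|x)$. The policies with these supports form a manifold of some dimension $k$, and we may assume $k\ge1$. For each such $\sigma$, the linear map $c\mapsto A_\sigma$ is onto the space of functions that have mean zero under $\sigma$ at every state, because it fixes these functions.

Remove one decision from each support. The equalities $A_\sigma(x,a,\sigma^{-i})=0$ for the remaining decisions are $k$ linear conditions on $c$, which hold if $\sigma$ is an equilibrium. If two DMs randomize at one state, then failure of (c) adds a condition $A_\sigma(x,a,b,\sigma^{-ij})=0$, with $a$ and $b$ among the remaining decisions. These conditions are independent. Indeed, $\sigma^i(\cdot|x)$ and the point masses at the remaining decisions are linearly independent, and at each state the conditions and the mean-zero constraint are distinct tensor products of these measures.

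It follows that the pairs $(\sigma,c)$ for which $\sigma$ is an equilibrium violating (c) in this way lie in a smooth manifold whose dimension is one less than that of the cost space. The same holds for a violation of (a), since a tie confines $\sigma$ to one of finitely many sets of dimension $k-1$. The projections of these manifolds onto the cost space are null.

Finally, suppose that at most one DM randomizes at each state of an equilibrium $\sigma\notin\Pi$. Then $A_\sigma$ vanishes on the supports. Any deterministic selection $\pi$ from the supports has $A_\pi=A_\sigma$, and hence has a zero gap. This was excluded in the first paragraph. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:team}}\label{ap:team}

In the next two lemmas the team is regular. We take a sequence $(\tau,\eta)\to(0,0)$ and one rest point for each term, and we suppress the sequence index.

\begin{lemma}\label{lm:mixed}
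If the policies of the rest points converge to $\bar\sigma$, then $\bar\sigma$ is an equilibrium. If $\bar\sigma\notin\Pi$, the rest points are eventually smooth and unstable.
\end{lemma}
\begin{IEEEproof}
Each $V^i$ is the discounted cost of a stationary joint policy. By Lemma~\ref{lm:res}, $\eta V^i$ and the differences $V^i(x)-V^i(x')$ are bounded. Every subsequential limit $\bar B^i$ of $B^i$ therefore has the form $c-g^i+Pv^i-v^i$. By (\ref{eq:rest}), $\bar B^i(x,a,\bar\sigma^{-i})\ge0$. Equality holds if $\bar\sigma^i(a|x)>0$, because $\sigma^i(a|x)\le e^{-(Q^i(x,a)-V^i(x))/\tau}$. So $(g^i,v^i)$ solves Poisson's equation for $\bar\sigma$. Thus $B^i\to A_{\bar\sigma}$ for every $i$, and $\bar\sigma$ is an equilibrium.

Definition~\ref{df:reg}(a) makes the rest points eventually smooth. By (\ref{eq:J}), $\tau J$ tends to the matrix whose entry at $\big((i,x,a),(j,x,b)\big)$, for $i\ne j$, is
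$$-\mu_{\bar\sigma}(x)\,\bar\sigma^i(a|x)\,\bar\sigma^j(b|x)\,A_{\bar\sigma}(x,a,b,\bar\sigma^{-ij}),$$
and whose other entries vanish. This matrix is symmetric with zero trace. If $\bar\sigma\notin\Pi$, it is nonzero by Definition~\ref{df:reg}(c), so it has a positive eigenvalue. Continuity of eigenvalues finishes the proof. (Zero-trace arguments are familiar from matrix games \cite{HH}.)
\end{IEEEproof}

\begin{lemma}\label{lm:pure}
Suppose that the policies of the rest points converge to $\pi\in\Pi_{\rm eq}$ and that $\eta_\pi(\tau)/\eta\to\kappa\in[0,\infty]$. The rest points are eventually stable if $\kappa<1$, and eventually unstable if $\kappa>1$.
\end{lemma}
\begin{IEEEproof}
Here $G_{ee'}=\Delta_{e'}>0$ whenever the owners differ. By Lemma~\ref{lm:near}, each $d_e$ is exponentially small in $1/\tau$, and so is $d_e/d_{e'}$ if $\Delta_e>\Delta_{e'}$. Put $k:=d_{e_2}/(\tau^2\eta)$. Then
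\begin{equation}\label{eq:k}
k\,S_\pi\Delta_\pi/(2n)\to\kappa .
\end{equation}
Indeed, along terms with $\eta\le\tau^2$ we have $\varrho/\tau\to0$, so $d_{e_2}\sim\mu_\pi(x_\pi)e^{-\Delta_\pi/\tau}$. Along terms with $\eta>\tau^2$, both $k$ and $\eta_\pi/\eta$ tend to zero.

\emph{Case $\kappa=\infty$.} Eventually $\eta<\tau$. For real $s\in[\eta,\tau]$,
$$\lambda w_e\ge\frac{d_e}{(n+1)\tau(s+d_e)},$$
which dominates the error $O(d_e/\tau)$ in (\ref{eq:M}). So $M(s)$ is a nonnegative matrix on this interval. We have $M(\tau)\to0$. On the other hand, $d_{e_1}/\eta=k\tau^2d_{e_1}/d_{e_2}\to\infty$, so
$$M_{e_1e_2}(\eta)\,M_{e_2e_1}(\eta)\ge C^{-1}\min\{\tau^{-2},k\}\to\infty .$$
The spectral radius of $M(s)$ therefore equals one at some $s\in(\eta,\tau)$. By the Perron--Frobenius theorem, $\chi(s)=0$ there.

\emph{Case $\kappa<\infty$.} Let the first block of indices consist of the deviations of the owner of $e_1$, and the second of all others. Since $M_{11}=0$,
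$$\chi=\det(I-M_{22}-M_{21}M_{12}).$$
Put $\zeta:=ns/\eta$, so that $\tau\lambda=\zeta/(n(1+\zeta))$. For $e$ in the second block, $|\lambda w_e|\le k\tau/|1+\zeta|$. Hence (\ref{eq:M}) gives, uniformly on $\re\zeta\ge0$,
$$\tau M_{12}=O\Big(\frac{|\zeta|}{1+|\zeta|}\Big)+o(1),\qquad\frac{M_{21}}\tau=O\Big(\frac{k}{1+|\zeta|}\Big)+o(1),\qquad M_{22}=o(1).$$
If $\kappa=0$, then $\chi\to1$ uniformly, and the rest points are eventually stable. If $0<\kappa<\infty$, these bounds confine the zeros of $\chi$ in the closed right half-plane to a fixed annulus $R^{-1}\le|\zeta|\le R$.

On any such annulus, $|s|$ is of order $d_{e_2}/\tau^2$. So $w_e\to1$ if $\Delta_e<\Delta_\pi$, and all these $e$ are in the first block. Also $w_{e_2}/\tau^2=nk/\zeta+o(1)$, and $w_e/\tau^2\to0$ if $\Delta_e>\Delta_\pi$. Only the row $e_2$ of $M_{21}M_{12}$ survives in the limit. Its diagonal entry is
$$\sum_{e:\ \Delta_e<\Delta_\pi}\frac{k\Delta_e}{1+\zeta}\cdot\frac{\zeta\Delta_\pi}{n(1+\zeta)}+o(1).$$
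By (\ref{eq:k}),
$$\chi(\eta\zeta/n)\to1-\frac{2\kappa\zeta}{(1+\zeta)^2}=\frac{\zeta^2+2(1-\kappa)\zeta+1}{(1+\zeta)^2},$$
uniformly on compact subsets of $\{\re\zeta\ge0,\ \zeta\ne0\}$. If $\kappa<1$, the limit has no zero in this set, which proves stability. If $\kappa>1$, its zeros have positive real part, and Hurwitz's theorem proves instability.
\end{IEEEproof}

\subsection{Proof of part (i)}
Lemma~\ref{lm:near} provides a rest point whose policy tends to $\pi$ as $(\tau,\eta)\to(0,0)$. It is stable for all small $\tau$ and $\eta$ with $\eta\ge(1+\epsilon)\eta_\pi(\tau)$. Otherwise, a subsequence of counterexamples would contradict Lemma~\ref{lm:pure} with $\kappa\le1/(1+\epsilon)$. Now apply Lemma~\ref{lm:sa}(b).

\subsection{Proof of parts (ii) and (iii)}
Remove from the set of rest points those whose policy is at distance less than $\epsilon$ from some $\pi\in\Pi_{\rm eq}$ with $\eta>(1-\epsilon)\eta_\pi(\tau)$. The remaining set $\mathcal R$ is compact. We claim that all its points are smooth and unstable when $\tau$ and $\eta$ are small.

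If not, take a sequence of counterexamples whose policies converge. By Lemma~\ref{lm:mixed}, the limit is some $\pi\in\Pi_{\rm eq}$. By the definition of $\mathcal R$, eventually $\eta\le(1-\epsilon)\eta_\pi(\tau)$. A further subsequence then contradicts Lemma~\ref{lm:pure} with $\kappa\ge1/(1-\epsilon)$.

By Lemma~\ref{lm:sa}, a limit of $\sigma_t$ is almost surely the policy of a rest point. The first claim of Lemma~\ref{lm:cover} now gives (ii). Under the hypothesis of (iii), $\mathcal R$ contains all rest points, and the second claim applies. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:game}}\label{ap:game}

Take $\mathcal N$ from Lemma~\ref{lm:near}. By Lemmas~\ref{lm:sa} and~\ref{lm:cover}, it suffices to show that any sequence of rest points with policies in $\mathcal N$ is eventually unstable if $\theta>\theta_\pi$, and eventually stable otherwise.

Number the deviations by increasing gap, and let $m$ be the number of gaps below $\theta$. Write $\approx$ for equality up to an error $O(e^{-\delta/\tau})$, where $\delta>0$ and the implied constant do not depend on $s$. The entries of $M$ are $O(1/\tau)$, so errors of this size in the entries produce errors of the same kind in $\chi$.

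For $e>m$, we have $|\lambda w_e|\le d_e/(\tau\eta)\approx0$ on $\re s\ge0$. If $m=0$, then $\chi\approx1$ and the rest points are stable, as required. Let $m\ge1$. Then $\varrho\approx0$, and (\ref{eq:M}) gives $M_{ee'}\approx\lambda w_eG_{ee'}$.

Let $G_k$ be the leading $k\times k$ block of $G$. Its rows depend only on their owners. Factoring through the owners and using $\det(I-XY)=\det(I-YX)$ gives
$$p_k(z):=\det(I-zG_k)=\det\big(I-z\Gamma(\Delta_k)\big).$$
Put $p_0:=1$ and $\hat p_k:=p_k(1/(n\tau))$.

In the list $d_1,\dots,d_m,\eta$, each term is exponentially smaller than its predecessor. Divide the closed right half-plane into $m+1$ closed regions by circles about the origin whose radii are the geometric means of consecutive terms. In the region containing $|s|=d_k$, we have $\lambda\approx1/(n\tau)$, $w_e\approx1$ for $e<k$, and $w_e\approx0$ for $e>k$. Linearity of the determinant in row $k$ yields
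\begin{equation}\label{eq:reg}
\chi(s)\approx(1-w_k)\hat p_{k-1}+w_k\hat p_k=\frac{s\,\hat p_{k-1}+d_k\,\hat p_k}{s+d_k}.
\end{equation}
In the innermost region, $w_e\approx1$ for all $e\le m$, so
\begin{equation}\label{eq:inner}
\chi(s)\approx p_m(\lambda(s)).
\end{equation}

\emph{Case 1: $|I(\Delta_m)|\ge3$.} The real matrix $\Gamma(\Delta_m)$ has zero trace. If none of its eigenvalues had positive real part, all would be purely imaginary, and the trace of its cube would vanish. Nondegeneracy excludes this, so $p_m$ has a zero with positive real part. By (\ref{eq:inner}), $\chi(\tau\eta z)\to p_m(z)$ locally uniformly on $\re z>0$. Hurwitz's theorem gives instability.

In the remaining cases $|I(\Delta_m)|\le2$. For $k\le m$, we then have $p_k(z)=1-b_kz^2$. Here $b_k$ is the product of the two off-diagonal entries of $\Gamma(\Delta_k)$, or zero if $|I(\Delta_k)|=1$.

\emph{Case 2: $b_k>0$ for some $k\le m$.} Then $\hat p_k\to-\infty$. At the positive real point of the inner boundary of the $k$-th region, (\ref{eq:reg}) gives $\chi\approx\hat p_k<0$. Since $\chi(1)\approx1$, the function $\chi$ has a positive real zero. This gives instability.

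\emph{Case 3: $b_k\le0$ for all $k\le m$.} Then every $\hat p_k\ge1$, so the fraction in (\ref{eq:reg}) has modulus at least one on $\re s\ge0$. In the innermost region there is nothing more to prove if $b_m=0$. Otherwise, let $a:=\sqrt{-b_m}$, so that $p_m(\lambda)=(1+\mathrm ia\lambda)(1-\mathrm ia\lambda)$. If $|\lambda|\le1/(2a)$, both factors have modulus at least $1/2$. If $|\lambda|>1/(2a)$, then $\re(1/\lambda)=n\tau+\tau\eta\re(1/s)\ge n\tau$, and
$$|1\pm\mathrm ia\lambda|=|\lambda|\,|1/\lambda\pm\mathrm ia|\ge n\tau/(2a).$$
Thus $|p_m(\lambda(s))|\ge\tau^2/C$, which exceeds the error in (\ref{eq:inner}). So $\chi$ has no zero with $\re s\ge0$, and the rest points are stable.

By the definition of $\theta_\pi$, Case 1 or Case 2 occurs exactly when $\theta>\theta_\pi$. \hfill$\blacksquare$

\end{document}
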